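# Characterizing the Markov Chains that Support PAC Learning via Tournament Records

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Aldous and Vazirani, labeled examples sit on the states of a Markov chain, and a learner predicts their labels along one trajectory. Known guarantees impose sufficient conditions such as mixing, or restrict the hypotheses. We give a necessary and sufficient condition for all chains of bounded out-degree, including non-reversible, periodic and transient ones. Call a step a *record* for a tournament on the states if the current state beats every earlier one. A learner that knows the dynamics can learn every PAC-learnable class with $o(T)$ mistakes if and only if tournaments have $o(T)$ records in expectation, uniformly in the tournament and the initial state. Consequently, a single partial class of VC dimension one is learnable along a chain only if all PAC-learnable classes are. If the number of records is $O(T^{1-\alpha})$ for some $\alpha>0$, a simple algorithm succeeds without knowing the chain or observing its states.

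## 1 Introduction

PAC learning assumes independent examples. A robot, a crawler or a Monte Carlo sampler instead collects each example next to the previous one. Aldous and Vazirani [2] modeled this by placing an example on every vertex of a large graph and presenting the examples along a random walk.

The usual way to analyze such data is to wait until the chain forgets its initial state. This gives nothing before the mixing time, or for chains that have no stationary distribution. Some condition on the chain is nevertheless needed. A walk along a directed path can present any fixed sequence of examples, so even thresholds cannot be learned from it.

This leaves a basic question: *from which Markov chains can one learn everything that is learnable from independent examples?* We show that there is exactly one obstruction. Learning fails when some rule for comparing two states ranks the present above the entire past for a constant fraction of the time.

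### 1.1 Related works

| Result | Condition on the data | Classes covered | Condition shown necessary |
|---|---|---|---|
| Aldous and Vazirani [2] | reversible chain | monotone hypothesis sequences | No |
| Yu [23], Gamarnik [14] | mixing or spectral gap | VC classes | No |
| Adams and Nobel [1] | stationary and ergodic | VC classes, no uniform rate | No |
| Bartlett et al. [4], Bshouty et al. [8] | hypercube walk | specific Boolean classes | No |
| **This work** | sublinear tournament records | all PAC-learnable classes | Yes |

**Learning from random walks:** Aldous and Vazirani bound the mistakes of an Occam algorithm by $O(\sqrt t\log(1/\pi_i))$ under a monotonicity condition on its hypotheses, where $\pi_i$ is the stationary mass of the initial state. The results of [4, 8] use the geometry of the hypercube. In our setting the placement of examples on states is arbitrary and unknown.

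**Mixing and ergodicity:** The results in [1, 14, 22, 23] compare the trajectory with a stationary law. Hanneke [16] studies when *all* measurable functions can be learned online. On a countable space this requires visiting $o(T)$ distinct states, which fails already for simple random walk on $\mathbb Z^3$. We know of no earlier characterization of the chains that preserve PAC learnability.

**Tools that avoid mixing:** Besag and Clifford [6] and Chikina, Frieze and Pegden [10] build significance tests from symmetries of Markov trajectories. Time averaging is used to handle periodicity in [21], and periodicity together with transient states in [15]. We use it for both purposes. We also use the entropy-increment method [5, 18], stopping rules that shape the law of the stopped state [20], and leave-one-out prediction [17].

### 1.2 Main contributions

- **A characterization.** Theorem 1 shows that a chain of bounded out-degree supports PAC learning exactly when its record rate tends to zero.

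- **Learning without access to the chain.** Theorem 2 shows that, under a mild bound on this rate, Algorithm 1 learns from the examples alone. Its guarantee does not depend on the number of states.

- **Explicit criteria.** On undirected graphs the condition is zero speed. For walks on $\mathbb Z^q$ it is zero mean, and we give a criterion for all groups. On directed graphs zero speed is not enough.

- **Technical challenges.** Records concern pairs of states, whereas learning needs a large sample in which the test point is typical. A minimax argument turns scarcity of records into a stopping rule that produces one almost exchangeable pair. We then double the sample repeatedly. A rule that chose a partner for the test point could reveal which point is being tested. We therefore choose the partner for a *random* member of the current sample, and use an entropy estimate to justify this substitution.

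## 2 Problem Formulation and Preliminaries

Let $P$ be a transition kernel on a countable set $V$, and let $X_1=x,X_2,\dots$ be the chain started at $x$. A class $\mathcal H$ is a set of functions from an instance space to a label set. We allow partial functions, as in [3].

**Definition 1.** The class $\mathcal H$ is *PAC-learnable* if for every $\varepsilon\in(0,1)$ there are $m\ge1$ and a randomized rule $\mathcal A$ with the following property. For every $h\in\mathcal H$ and every finitely supported distribution on the domain of $h$, the hypothesis that $\mathcal A$ returns from $m$ independent labeled examples has expected error at most $\varepsilon$.

This covers all binary classes of finite VC dimension, total or partial [3, 17].

An adversary fixes the initial state $x$, a target $h\in\mathcal H$, and a placement $\iota$ that maps $V$ into the domain of $h$. In round $t\le T$ the learner sees $\iota(X_t)$, predicts its label, and then sees $h(\iota(X_t))$. It knows $\mathcal H$ and $T$, but neither $h$ nor $\iota$.

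An *informed* learner also knows $P$ and sees $X_t$. A *blind* learner sees only the examples. Define
$$\mathrm{err}_T(\mathcal H,P)=\inf_{\text{informed learners}}\ \sup_{x,h,\iota}\ \frac1T\,\mathbb E[\text{number of mistakes}].$$
We say that $P$ *supports PAC learning* if $\mathrm{err}_T(\mathcal H,P)\to0$ for every PAC-learnable $\mathcal H$.

**Definition 2.** A *tournament* is a relation $\succ$ on $V$ such that $u\succ v$ and $v\succ u$ never both hold. In particular $u\not\succ u$, and pairs may be left undecided. Time $i$ is a *record* if $X_i\succ X_j$ for all $j<i$. The *record rate* is
$$r(t)=\sup_{x,\succ}\ \frac1t\,\mathbb E_x\big[\#\{i\le t: i\text{ is a record}\}\big].$$

Let $d(u,v)$ be the least number of steps in which $P$ can move from $u$ to $v$. The *speed* is
$$s(t)=\sup_x\ \frac1t\,\mathbb E_x\Big[1+\max_{i\le t}d(x,X_i)\Big].$$
The quantity in brackets counts the records when states are ranked by their distance from $x$. Hence
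$$1/t\le s(t)\le r(t)\le1. \tag{1}$$

We write $\mathrm{TV}(U,W)$ for the total variation distance between two laws, or between the laws of two random variables. A pair $(U,W)$ is *$\delta$-symmetric* if $\mathrm{TV}((U,W),(W,U))\le\delta$.

## 3 Proposed Algorithm

Our informed learner runs $\mathcal A$ on a subsample of the past, selected by looking at the states. The selection is constructed in Section 4.2. The blind learner below competes with all subsamples at once. Building experts from earlier examples in epochs is a known device; see [19].

> **Algorithm 1: Exponential weights over past subsamples**
>
> **Input:** horizon $T\ge3$, accuracy $\varepsilon$, and $(m,\mathcal A)$ from Definition 1.
>
> 1. Set $b=\lceil m\ln T/\varepsilon^2\rceil$ and draw $\theta$ uniformly from $\{0,\dots,b-1\}$. End an epoch at each time $t\equiv\theta\pmod b$.
> 2. At the start of an epoch, run $\mathcal A$ on every $m$-tuple of earlier examples, with repetitions allowed. Treat the resulting hypotheses as experts. In the first epoch, predict arbitrarily.
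> 3. In each round, follow a random expert. An expert with $n$ mistakes in the current epoch has weight $\exp(-n\sqrt{8m\ln T/b})$.

There are at most $T^m$ experts. With $N$ experts, $b$ rounds and learning rate $\gamma$, exponential weights has expected regret at most $(\ln N)/\gamma+\gamma b/8$ [9, Theorem 2.2]. The expected regret in a full epoch is therefore at most
$$\sqrt{bm\ln T/2}\le\varepsilon b. \tag{2}$$

## 4 Learning Guarantee for General Markov Chains

### 4.1 Assumptions

**Assumption 1.** Every row of $P$ has at most $\Delta$ nonzero entries, where $\Delta\ge2$. We write $\lambda=\ln(2\Delta)$.

**Comments on Assumption 1:** We do not assume reversibility, irreducibility, aperiodicity or recurrence. Every chain on $N$ states satisfies the assumption with $\Delta=N$, and our bounds depend on $\Delta$ only through $\lambda$. A family of chains with a common degree bound can be treated as one chain by taking their disjoint union.

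### 4.2 Main Result

Suppose that $r(t)\to0$, and let $L(\eta)=\min\{t:r(t)\le\eta\}$. Given $\varepsilon$ and $m$ from Definition 1, let $M=2^k$ be the least power of two with $M\ge m/\varepsilon$, and let $\delta=\varepsilon/M$. For a block length $b\ge1$, define
$$\ell_0=b,\qquad g_j=L\Big(\frac{\delta^2}{100\lambda\ell_j^2}\Big),\qquad w_j=L\Big(\frac{\delta}{22g_j^2}\Big),\qquad \ell_{j+1}=2w_j, \tag{3}$$
and put $T_0(b)=\ell_k^2$.

**Theorem 1 (Main Result).** There is a partial binary class $\mathcal H_*$ of VC dimension one such that, for every $P$ satisfying Assumption 1, the following are equivalent:

1. $P$ supports PAC learning.
2. $\mathrm{err}_T(\mathcal H_*,P)\to0$.
3. $r(t)\to0$.

Moreover, $\mathrm{err}_T(\mathcal H_*,P)\ge r(T)/2$ for all $T$. If $r(t)\to0$, then every PAC-learnable $\mathcal H$ satisfies $\mathrm{err}_T(\mathcal H,P)\le4\varepsilon$ for $T\ge T_0(1)$.

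**Theorem 2 (Blind learning).** Let Assumption 1 hold and $r(t)\to0$. If $T\ge T_0(\lceil m\ln T/\varepsilon^2\rceil)$, then Algorithm 1 makes at most $5\varepsilon T$ mistakes in expectation, for all $x,h,\iota$. The condition on $T$ holds in the following cases.

- (a) $r(t)\le Ce^{-(\ln t)^\beta}$ for some $\beta\in(0,1]$, and $T$ is sufficiently large.
- (b) $r(t)\le Ct^{-\alpha}$ for some $\alpha\in(0,1]$, and $T\ge(2C\lambda m/\varepsilon)^{(2m/\varepsilon)^{c}}$, where $c$ depends only on $\alpha$.

For a fixed class and accuracy, the horizon in (b) is polynomial in $C$ and $\log\Delta$.

We now give the steps of the proof, with details in the appendices. Necessity is the short direction.

**Lemma 1.** There is a PAC-learnable partial binary class $\mathcal H_*$ of VC dimension one with $\mathrm{err}_T(\mathcal H_*,P)\ge r(T)/2$ for all $T$ and all $P$ satisfying Assumption 1. The same bound holds for a total, PAC-learnable multiclass class.

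**Averaging over time:** Fix $x$ and $T$. Let $\mu_t$ be the law of $X_t$, and let $\pi=\frac1T\sum_{t=1}^T\mu_t$. Seen from a random time, the past is close to a stationary chain.

**Lemma 2.** There is a stationary Markov chain $Y_0,Y_1,\dots$ on a finite set, with marginal law $\pi$, such that for every $n$ and for $t$ uniform on $\{1,\dots,T\}$,
$$\mathrm{TV}\big((Y_0,\dots,Y_n),(X_{t+n},\dots,X_t)\big)\le n/T.$$

From now on $Y$ is the chain constructed in the proof of Lemma 2, and $K$ is its kernel. Put $\bar K_g=\frac1g\sum_{n=g}^{2g-1}K^n$. The law $\bar K_g(y,\cdot)$ may be far from $\pi$. It does, however, change slowly as $y$ moves along the trajectory.

**Lemma 3.** If $T\ge g^2$, then for every $\ell\ge1$,
$$\mathbb E\max_{0\le i\le\ell}\mathrm{TV}\big(\bar K_g(Y_i,\cdot),\bar K_g(Y_\ell,\cdot)\big)\le\tfrac52\,\ell\sqrt{\lambda s(g)}.$$

**From few records to a symmetric pair:** Let $(\sigma_y)$ be a family of randomized stopping rules for $K$, indexed by states, each of which stops within $w$ steps. Draw $y\sim\pi$ and $z\sim\bar K_g(y,\cdot)$. Run $K$ from $z$ until $\sigma_y$ stops, and call the final state $y'$. The family is a *$(g,w,\delta)$-symmetrizer* if $(y,y')$ is $\delta$-symmetric.

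**Lemma 4.** If $T\ge w^2$, there is a $(g,w,22g^2r(w))$-symmetrizer.

**From pairs to crowds:** Let $B_i=(Y_i,\dots,Y_{i+b-1})$ be the block starting at time $i$. Consider a randomized rule that reads $Y_0,\dots,Y_\ell$ and selects $M$ non-overlapping blocks within it, including $B_0$. Let $S$ be the multiset of selected blocks, with their times erased. The rule is an *$(M,\ell,\eta)$-crowd* if
$$\mathrm{TV}\big((S,B_0),(S,U)\big)\le\eta,$$
where $U$ is a uniformly random member of $S$.

**Lemma 5 (Doubling).** Suppose there are an $(M,\ell,\eta)$-crowd and a $(g,w,\delta)$-symmetrizer, where $T\ge g^2$ and $s(g)\le\delta^2/(100\lambda\ell^2)$. Then there is a $(2M,\ 2\ell+2g+w,\ 2\eta+\delta)$-crowd.

**From crowds to predictions:** For $t>\ell$, apply a crowd to $(X_t,X_{t-1},\dots,X_{t-\ell})$. If this path is impossible for $Y$, make any admissible selection. Run $\mathcal A$ on $m$ independent uniform draws from the examples in the selected blocks other than the first. Let $\varphi_t$ be the expected fraction of rounds $t-b+1,\dots,t$ on which the resulting hypothesis is wrong.

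**Lemma 6.** For an $(M,\ell,\varepsilon)$-crowd with $M\ge m/\varepsilon$, and for all $h$ and $\iota$,
$$\sum_{t=\ell+1}^T\varphi_t\le3\varepsilon T+\ell.$$

Appendix E derives both theorems from Lemma 6 and $k$ applications of Lemma 5.

**Consequences for specific walks:** The following results are proved in Appendix F.

**Corollary 1.** For simple random walk on an undirected graph of bounded degree, the following are equivalent: the walk supports PAC learning; thresholds on $[0,1]$ have $\mathrm{err}_T\to0$; and $s(t)\to0$. When these hold, blind learners suffice.

**Corollary 2.** Let $X_{t+1}=X_t\xi_t$ on a countable group $\Gamma$, where the $\xi_t$ are independent with a common finitely supported law. The walk supports PAC learning if and only if both of the following hold:

- $s(t)\to0$.
- For every $A\subseteq\Gamma$ with $A\cap A^{-1}=\emptyset$, almost surely $\xi_n\cdots\xi_1\notin A$ for infinitely many $n$.

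On $\mathbb Z^q$, this is equivalent to $\mathbb E\xi_1=0$.

**Proposition 1.** There is a directed graph with all in-degrees and out-degrees equal to $8$ whose simple random walk has $s(t)\to0$ but does not support PAC learning.

## 5 Conclusion

Tournament records determine which Markov chains of bounded out-degree support PAC learning. Three questions remain open. First, the exact equivalence concerns informed learners, and our general result for blind learners needs a rate of decay for $r$. Second, necessity is witnessed by a partial or multiclass class. On directed graphs, a weaker condition might suffice for total binary classes. Third, we do not claim that the horizon $T_0$, or the number of experts in Algorithm 1, is optimal.

## A Proof of Lemma 1

As in Blum's construction [7], some instances will disclose the labels of others. Identify $V$ with a subset of $\mathbb N$. For a finite $W\subset\mathbb N$, a tournament $\succ$ on $W$, a vector $y\in\{0,1\}^W$ and $u\in W$, define the instance
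$$\iota_y(u)=\big(W,\succ,u,(y_v: v\ne u,\ v\not\succ u)\big).$$
Let $h_{W,\succ,y}$ have domain $\iota_y(W)$ and give $\iota_y(u)$ the label $y_u$. Let $\mathcal H_*$ consist of all these functions.

*Dimension.* Consider distinct instances $\iota_y(u)$ and $\iota_y(v)$ in a common domain. We may assume that $v\not\succ u$, so $\iota_y(u)$ displays $y_v$. Every function defined on both instances then gives $\iota_y(v)$ the same label. Thus no pair is shattered, while single instances are.

*Learnability.* Predict the known label whenever the test instance occurs in the sample, or some sample instance displays its label. This rule can fail only if the test state beats all the sample states. At most one of $m+1$ points can beat all the others. By exchangeability, the expected error is at most $1/(m+1)$.

*Lower bound.* Fix $x$ and $\succ$. Let $W$ be the finite set of states reachable by time $T$, and draw $y$ uniformly. Place $\iota_y(u)$ on each $u\in W$, and any instance from $\iota_y(W)$ on the other states. At a record time $t$, the bit $y_{X_t}$ has appeared in no label and in no instance, including the current one. The learner therefore errs with probability $1/2$. Taking suprema gives the bound.

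*A total class.* Extend each function by a label private to that function, in the manner of [11]. If the sample contains a private label, output the function it identifies. Otherwise use the rule above. There is still at most one leave-one-out mistake on any sample, so the class is PAC-learnable. The lower bound is unchanged. ∎

## B Properties of the Time-Averaged Chain

### B.1 Proof of Lemma 2

Define
$$F(u,v)=\frac1T\Big(\sum_{t=1}^{T-1}\mu_t(u)P(u,v)+\mu_T(u)\mathbf 1\{v=x\}\Big).$$
Both marginals of $F$ equal $\pi$, which has finite support. Hence $P'(u,v)=F(u,v)/\pi(u)$ is a kernel on that support with stationary law $\pi$. Let $Y$ be the time reversal of the stationary $P'$-chain.

From $u$, the kernel $P'$ restarts at $x$ with probability $\mu_T(u)/(T\pi(u))$, and otherwise follows $P$. In stationarity, each step is a restart with probability $1/T$. So an $n$-step stationary $P'$-path can be coupled with a $P$-path started from $\pi$, with failure probability at most $n/T$. The latter path has the law of $(X_t,\dots,X_{t+n})$ for uniform $t$. ∎

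### B.2 Proof of Lemma 3

At most $\Delta^j$ states lie at distance $j$ from $u$. Thus $q_u(v)=\frac12(2\Delta)^{-d(u,v)}$ has total mass at most one, and $-\ln q_u(v)\le\lambda(1+d(u,v))$. Entropy is at most cross-entropy, so
$$H(X_t)\le\lambda\,t\,s(t). \tag{4}$$

Let $f(n)=H(Y_n\mid Y_0)$. By stationarity, $f(n)=H(Y_0\mid Y_n)$. This is the conditional entropy of the endpoint of an $n$-step $P'$-path given its start.

Let $q'_u$ be uniform on the states reachable from $u$ in exactly $g$ steps of $P'$. There are at most $(\Delta+1)^g\le e^{\lambda g}$ such states. Bound $f(g)$ by the cross-entropy against $(q_u+q'_u)/2$, using $q_u$ when the coupling of B.1 succeeds and $q'_u$ when it fails. Since $\mathbb E_u[1+d(u,X_{g+1})]\le gs(g)+1$, this gives
$$f(g)\le\ln2+\lambda\big(gs(g)+1\big)+\frac gT\lambda g\le4\lambda g\,s(g).$$
The last step uses $T\ge g^2$ and (1).

We now apply the entropy-increment argument of [5, 18]. By the Markov property,
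$$f(n+1)-f(n)=I(Y_1;Y_{n+1}\mid Y_0)=\mathbb E\,\mathrm{KL}\big(K^n(Y_1,\cdot)\,\|\,K^{n+1}(Y_0,\cdot)\big).$$
By data processing, these increments are nonincreasing. Since $f(0)=0$, for $n\ge g$ they are at most $f(g)/g\le4\lambda s(g)$. The inequalities of Pinsker and Jensen give
$$\mathbb E\,\mathrm{TV}\big(K^n(Y_1,\cdot),K^{n+1}(Y_0,\cdot)\big)\le\sqrt{2\lambda s(g)}.$$

Average over $n=g,\dots,2g-1$. Shifting this range by one changes the averaged law by at most $1/g$ in total variation. Hence, by (1),
$$\mathbb E\,\mathrm{TV}\big(\bar K_g(Y_1,\cdot),\bar K_g(Y_0,\cdot)\big)\le\sqrt{2\lambda s(g)}+\frac1g\le\tfrac52\sqrt{\lambda s(g)}.$$
The maximum in the lemma is at most the sum of $\ell$ such consecutive distances. Stationarity completes the proof. ∎

## C Proof of Lemma 4

In a sequence $v_1,\dots,v_w$, call $t$ an *$a$-late record* if $v_t\succ v_j$ for all $j\le t-a$.

**Lemma 7.** For any random sequence of $w$ states, any tournament $\succ$ and any integer $a\ge1$, there is a tournament $\succ'$ with
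$$\mathbb E[\#\text{records for }\succ']\ \ge\ \frac{\mathbb E[\#a\text{-late records for }\succ]}{ea^2}.$$

*Proof.* Let $t$ be an $a$-late record, and let $t'$ be the first visit to the state $v_t$. No state beats itself, so $t-a<t'\le t$. Also, $t'$ is an $a$-late record. Hence at least a $1/a$ fraction of the $a$-late records are first visits.

Mark each state independently with probability $1/a$. Declare $u\succ'v$ if $u$ is marked and either $v$ is unmarked or $u\succ v$. This is a tournament.

Consider an $a$-late record that is a first visit. It is a record for $\succ'$ if its state is marked and the states at the preceding $a-1$ times are unmarked. This has probability at least $a^{-1}(1-1/a)^{a-1}\ge1/(ea)$. Some fixed marking does at least as well as the average. ∎

We now prove Lemma 4. The laws $\nu$ of $(y,y')$ produced by families of stopping rules of length at most $w$ form a convex polytope. The total variation distance between $\nu$ and its transpose equals
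$$\max_\psi\ \mathbb E_\nu\psi(y,y'),$$
where $\psi$ ranges over functions with $\psi(u,v)=-\psi(v,u)$ and $|\psi|\le1$. By the minimax theorem, it suffices to find, for each such $\psi$, a family with $\mathbb E\psi(y,y')\le22g^2r(w)$.

Define $u\succ v$ if $\psi(u,v)>0$. Let $\sigma_y$ stop at the first state that $y$ does not beat, or after $w$ steps if there is none. We may realize $(y,z)$ as $(Y_0,Y_G)$, where $G$ is independent and uniform on $\{g,\dots,2g-1\}$. Then
$$\mathbb E\psi(y,y')\le p:=\Pr\big(Y_0\succ Y_i\text{ for all }2g\le i\le w\big).$$

In the stationary $P'$-path $(Y_{w-1},\dots,Y_0)$, every time is a $2g$-late record with probability at least $p$. By Lemma 7, some tournament has at least $pw/(4eg^2)$ expected records on this path. By the coupling of B.1, every tournament has at most $wr(w)+w^2/T\le2wr(w)$ expected records on it. Therefore $p\le8eg^2r(w)\le22g^2r(w)$. ∎

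## D Proofs of Lemmas 5 and 6

### D.1 Proof of Lemma 5

Let $\mathsf C(y)$ be the law of the multiset selected by the given crowd, conditional on $Y_0=y$. The new rule works as follows.

1. Apply the crowd to $Y_0,\dots,Y_\ell$, obtaining $S_1$.
2. Draw a uniform member $\tilde B$ of $S_1$, and let $\tilde y$ be its first state.
3. Draw $G$ uniformly from $\{g,\dots,2g-1\}$. Starting at $Z=Y_{\ell+G}$, follow the trajectory until $\sigma_{\tilde y}$ stops, say at time $\tau$.
4. Apply the crowd with fresh randomness to $Y_\tau,\dots,Y_{\tau+\ell}$, obtaining $S_2$.
5. Select all the blocks of $S_1$ and $S_2$, and let $S$ be their multiset union.

This rule selects $2M$ non-overlapping blocks, including $B_0$, and reads no further than time $2\ell+2g+w$.

*An ideal experiment.* Given steps 1 and 2, the state $Z$ has law $\bar K_g(Y_\ell,\cdot)$. Suppose that we draw $Z$ from $\bar K_g(\tilde y,\cdot)$ instead, and continue the chain from there. Since $\tilde y=Y_i$ for some $i\le\ell$, Lemma 3 shows that this changes the law of $(S_1,B_0,S_2)$ by at most $\frac52\ell\sqrt{\lambda s(g)}\le\delta/4$.

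We first analyze this ideal experiment. By the strong Markov property, the conditional law of $S_2$ given $(S_1,B_0,\tilde B)$ depends only on $\tilde B$. Call it $\Lambda(\tilde B)$. To sample from $\Lambda(B)$, let $y$ be the first state of $B$, generate $y'$ from $y$ as in the definition of the symmetrizer, and sample from $\mathsf C(y')$.

Let $U_1$ and $U_2$ be fresh uniform members of $S_1$ and $S_2$, respectively.

*The block $B_0$ is hidden within $S_1$.* The choice of $\tilde B$ depends only on $S_1$. Hence $S_2$ is conditionally independent of $B_0$ given $S_1$. The crowd property gives
$$\mathrm{TV}\big((S_1,S_2,B_0),(S_1,S_2,U_1)\big)\le\eta. \tag{5}$$

*The two halves are almost exchangeable.* The crowd property also says that $(S_1,\tilde B)$ is within $\eta$ of $(S_1,B_0)$. So $(S_1,S_2)$ is within $\eta$ of the pair in which the second multiset is drawn from $\Lambda(B_0)$.

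That pair can be generated by drawing the symmetrizer's pair $(y,y')$ and then sampling independently from $\mathsf C(y)$ and $\mathsf C(y')$. It is therefore $\delta$-symmetric. Thus $(S_1,S_2)$ is $(2\eta+\delta)$-symmetric, which implies
$$\mathrm{TV}\big((S,U_1),(S,U_2)\big)\le2\eta+\delta. \tag{6}$$

*Combining the bounds.* A uniform member $U$ of $S$ equals $U_1$ or $U_2$ according to a fair coin. By (5) and (6), in the ideal experiment,
$$\mathrm{TV}\big((S,B_0),(S,U)\big)\le\eta+\tfrac12(2\eta+\delta).$$
Returning to the real experiment changes each of the two laws by at most $\delta/4$. The total is at most $2\eta+\delta$. ∎

### D.2 Proof of Lemma 6

Fix a multiset $S$ of $M$ blocks. For $B\in S$, let $\varphi(S,B)$ be the expected fraction of mistakes on $B$ when $\mathcal A$ is trained on $m$ uniform draws from the other $M-1$ blocks.

If we draw from all $M$ blocks instead, the law of the training sample changes by at most $m/M$. After this change, the average error over $B\in S$ is the expected error of $\mathcal A$ under the empirical distribution of the examples in $S$. This is at most $\varepsilon$ by Definition 1. Hence $\mathbb E\varphi(S,U)\le\varepsilon+m/M\le2\varepsilon$, and the crowd property gives $\mathbb E\varphi(S,B_0)\le3\varepsilon$.

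By Lemma 2,
$$\frac1T\sum_{t=\ell+1}^{T+\ell}\varphi_t\le3\varepsilon+\frac\ell T.$$
Dropping the last $\ell$ terms proves the lemma. ∎

## E Proofs of Theorems 1 and 2

Suppose that $r(t)\to0$ and $T\ge T_0(b)$. By (1), $L(\eta)\ge1/\eta$. The sequences in (3) therefore satisfy $g_j\ge100\ell_j^2$ and $w_j\ge22g_j^2/\delta$. In particular, for $j<k$,
$$2\ell_j+2g_j+w_j\le\ell_{j+1},\qquad T\ge w_j^2\ge g_j^2.$$

Selecting $B_0$ alone is a $(1,\ell_0,0)$-crowd. For each $j<k$, Lemma 4 gives a $(g_j,w_j,\delta)$-symmetrizer, and $s(g_j)\le r(g_j)\le\delta^2/(100\lambda\ell_j^2)$. By Lemma 5 and induction, there is a $(2^j,\ell_j,(2^j-1)\delta)$-crowd for every $j\le k$.

Write $\ell=\ell_k$. We have obtained an $(M,\ell,\varepsilon)$-crowd, and $\ell/T\le1/\ell\le\varepsilon/44$. The crowd does not depend on $h$ or $\iota$.

**Proof of Theorem 1.** Lemma 1 gives the lower bound and the implications $1\Rightarrow2\Rightarrow3$. For $3\Rightarrow1$, take $b=1$. An informed learner knows $P$, $T$ and $x=X_1$, so it can apply the crowd in every round $t>\ell$ and predict as in Lemma 6. It makes at most $\ell+3\varepsilon T+\ell\le4\varepsilon T$ mistakes in expectation. ∎

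**Proof of Theorem 2.** Take $b$ as in Algorithm 1, and consider an epoch ending at a time $t\equiv\theta\pmod b$ with $\ell<t\le T$. All selected blocks other than the first precede this epoch. The hypothesis in Lemma 6 can therefore be realized as a randomly chosen expert, with the choice independent of the coins of $\mathcal A$. So the best expert makes at most $b\varphi_t$ mistakes in expectation.

Each $t$ satisfies $t\equiv\theta\pmod b$ with probability $1/b$, independently of the walk. At most $\ell+b\le2\ell$ rounds lie outside the epochs considered. By (2) and Lemma 6, the expected number of mistakes is at most
$$2\ell+(3\varepsilon T+\ell)+\varepsilon T\le5\varepsilon T.$$

For (a), we have $\ln L(\eta)\le1+(\ln(C/\eta))^{1/\beta}$. Applying this $2k$ times, starting from $b=O(\ln T)$, gives
$$\ln\ell_k=O\big((\ln\ln T)^{\beta^{-2k}}\big)=o(\ln T).$$

For (b), note that $C\ge r(1)=1$, so $L(\eta)\le(2C/\eta)^{1/\alpha}$. Put $J=200C\lambda/\delta^2$. Then $g_j\le(J\ell_j)^{2/\alpha}$ and $\ell_{j+1}\le(Jg_j^2)^{1/\alpha}$, which gives $J\ell_{j+1}\le(J\ell_j)^{6/\alpha^2}$. Hence
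$$T_0(b)\le(Jb)^{2E},\qquad E=(6/\alpha^2)^k\le(2m/\varepsilon)^{\log_2(6/\alpha^2)}.$$
Now $b\le2m\ln T/\varepsilon^2$ and $\ln T\le4E\,T^{1/(4E)}$. It follows that $T\ge T_0(b)$ whenever $T\ge(8JmE/\varepsilon^2)^{4E}$. The bound in (b) implies this for a large enough $c=c(\alpha)$. ∎

**Remark 1 (A sufficient condition).** The induction above, with $b=1$ and $\ell_{j+1}=2\ell_j+2g_j+w_j$, shows that $P$ supports PAC learning whenever both of the following hold:

- $s(t)\to0$.
- For all $g$ and $\delta$ there is a $w$ such that a $(g,w,\delta)$-symmetrizer exists for all sufficiently large $T$, uniformly in $x$.

If $w=0$ always suffices, the selected times do not depend on the states, and the learner is blind.

## F Proofs for Specific Walks

### F.1 Proof of Corollary 1

Suppose that $s(t)\to0$, and let $a_t=\mathbb E\ln\big(\deg(X_t)/\mu_t(X_t)\big)$. By (4), $0\le a_t\le\lambda+\lambda ts(t)$. Reversibility gives
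$$\mathrm{KL}\big(\mu_t(u)P^n(u,v)\,\big\|\,\mu_{t+n}(v)P^n(v,u)\big)=a_{t+n}-a_t,$$
where both arguments are laws of the pair $(u,v)$. For fixed $n$, the average of the right side over $t\le T$ telescopes to $o(1)$, uniformly in $x$.

The average of the $\mu_{t+n}$ is within $n/T$ of $\pi$. By Pinsker's inequality and convexity, $\pi(u)P^n(u,v)$ is therefore within $o(1)$ of its transpose. By Lemma 2, $(Y_0,Y_n)$ is $o(1)$-symmetric. Thus stopping immediately is a $(g,0,\delta)$-symmetrizer for large $T$, and Remark 1 gives a blind learner for every PAC-learnable class.

Thresholds are PAC-learnable, so it remains to show that learning them forces $s(t)\to0$. Draw fair bits $y_0,\dots,y_T$. On a state at distance $j\le T$ from $x$, place the number with binary expansion $0.y_0\cdots y_{j-1}1$. Label a number $1$ if it is at most $0.y_0\cdots y_T$, and $0$ otherwise. The label at distance $j$ is then $y_j$, which is still undisclosed when the walk first reaches that distance. Hence thresholds have $\mathrm{err}_T\ge s(T)/2$. ∎

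### F.2 Proof of Corollary 2

Write $W_n=\xi_n\cdots\xi_1$.

*Necessity.* The first condition follows from (1) and Theorem 1. If the second fails for a set $A$, then for some $a$ we have $p=\Pr(W_n\in A\text{ for all }n\ge a)>0$. Define $u\succ v$ if $v^{-1}u\in A$. Every time is an $a$-late record with probability at least $p$. Lemma 7 gives $r(t)\ge p/(ea^2)$ for all $t$.

*Sufficiency.* Fix $g$ and $\delta$. The sets $A$ with $A\cap A^{-1}=\emptyset$ form a compact subset of $\{0,1\}^\Gamma$. On this set, the continuous functions
$$A\mapsto\Pr(W_n\in A\text{ for all }2g\le n\le w)$$
decrease to zero as $w\to\infty$. By Dini's theorem, they are uniformly at most $\delta/2$ for some $w$.

Apply the minimax argument of Appendix C to functions with $\psi(\gamma^{-1})=-\psi(\gamma)$, taking $A=\{\psi>0\}$. It gives a rule that reads $W_G,W_{G+1},\dots$ and stops at a time $\tau\le G+w$ with $\mathrm{TV}(W_\tau,W_\tau^{-1})\le\delta/2$.

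We transfer this rule to $Y$. Write $\mu\gamma$ for the right translate of a law $\mu$ by $\gamma$. Then
$$\mathbb E_\xi\,\mathrm{KL}(\mu_t\xi\,\|\,\mu_{t+1})=H(X_{t+1})-H(X_t).$$
Average over $t\le T$, and use (4) and Pinsker's inequality. This gives $\mathrm{TV}(\pi\gamma,\pi)\to0$ for each possible step $\gamma$, and hence for each fixed product of steps and their inverses.

By Lemma 2, any fixed initial segment of $Y$ is therefore within $o(1)$ of $(y,yW_1^{-1},yW_2^{-1},\dots)$, where $y\sim\pi$ is independent of the $W_i$. Apply the stopping rule to the elements $Y_i^{-1}Y_0$, extending it arbitrarily to impossible paths. The resulting pair is within $o(1)$ of $(y,yW_\tau^{-1})$, and its transpose is within $o(1)$ of $(y,yW_\tau)$. It is thus $\delta$-symmetric for large $T$, and Remark 1 applies.

*Lattices.* On $\mathbb Z^q$, a nonzero mean gives positive speed. Suppose that the mean is zero. Then the steps generate a group as a semigroup, so $d$ is at most a constant times the Euclidean distance on reachable points. Hence $s(t)=O(t^{-1/2})$.

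By the local central limit theorem, the average of the laws of $W_n$ over $N\le n<2N$ is asymptotically symmetric in total variation. So a set $A$ disjoint from $-A$ contains all but finitely many $W_n$ with probability at most $1/2$. By the Hewitt–Savage zero-one law, this probability is zero. ∎

### F.3 Proof of Proposition 1

A state $u$ consists of a position in $\mathbb Z^2$ and a configuration $\zeta_u:\mathbb Z^2\to\{0,1\}^2$ of two-bit lamps, all but finitely many equal to $00$. In one step, the lamp $c_1c_2$ at the current position becomes $c_2c_3$ for a fair bit $c_3$. The position then moves to a uniform neighbor. Every state has in-degree and out-degree $8$.

Let $Q$ be the kernel of one lamp update. It is doubly stochastic, and all entries of $Q^2$ equal $1/4$.

*Zero speed.* Let $\mathcal R$ be the set of positions visited by time $t$. Two updates suffice to give a lamp any desired value. So every $X_i$ with $i\le t$ can be reached from $X_1$ by touring a spanning tree of $\mathcal R$ twice and then moving to the required position. This takes at most $5|\mathcal R|$ steps. Since $\mathbb E|\mathcal R|=O(t/\log t)$ [12], we have $s(t)\to0$.

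*Many records.* Let $\psi(c',c)=Q(c,c')-Q(c',c)\in[-\frac12,\frac12]$. Define the tournament
$$u\succ v\iff\sum_{z\in\mathbb Z^2}\psi\big(\zeta_u(z),\zeta_v(z)\big)>0.$$

Take $u=X_t$ and $v=X_{t-n}$, and condition on $X_{t-n}$ and on all positions. The terms of the sum are independent, and they vanish except at the at most $n$ updated sites. A site updated exactly once contributes mean $\frac12-\frac14=\frac14$. A site updated at least twice has a uniform final lamp and contributes mean zero.

Let $N_n$ be the number of sites updated exactly once. By Hoeffding's inequality, the conditional probability that $X_t\not\succ X_{t-n}$ is at most $\exp(-N_n^2/(8n))$.

Read backwards, the positions form a simple random walk on $\mathbb Z^2$. For this walk, the number of sites visited exactly once in the first $n$ steps is almost surely asymptotic to a positive constant times $n/\log^2n$ [13]. We can therefore choose $a$, independently of $t$, such that
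$$\Pr\big(N_n\ge n^{2/3}\text{ for all }a\le n<t\big)\ge\tfrac34,\qquad\sum_{n\ge a}e^{-n^{1/3}/8}\le\tfrac14.$$
Every time is then an $a$-late record with probability at least $1/2$. Lemma 7 gives $r(t)\ge1/(2ea^2)$ for all $t$, and Theorem 1 completes the proof. ∎
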